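# The worst-case convergence rate of a descent PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Feng and Liu proved that the descent PRP (DPRP) method converges globally when the strong Wolfe line search is supplemented by a fixed cap $M$ on the final slope. We determine its rate on convex functions with Lipschitz gradient, in the worst case over the accepted steplengths, for any Armijo parameter $\delta<1/2$. On strongly convex functions with sufficiently large condition number $\kappa$, the worst-case error is $\exp(-\Theta(\sqrt{k/\kappa}))$ as $k\to\infty$, so the method need not converge R-linearly. On convex functions with bounded level set it is $\Theta(\log k/k)$. Both lower bounds are attained by quadratics in three variables, however small the curvature parameter of the line search is. A cap proportional to $\|g_k\|^2$ restores linear convergence on strongly convex functions. We also construct a Polyak–Łojasiewicz function on which the fixed cap allows the gradients to decay no faster than $1/k$.

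**Mathematical subject classification:** Primary: 90C30; Secondary: 65K05, 90C60.

**Key words:** DPRP method, modified strong Wolfe line search, convergence rate, lower bound.

## 1 Introduction

We study the minimization of a smooth function $f:R^n\to R$ by a conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. We write $s_k=\alpha_kd_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f(x_k)-\min f$.

The Polak–Ribière–Polyak (PRP) method [1, 2] with exact line search converges on strongly convex functions, but Powell [3] showed that it can cycle on nonconvex ones. Gilbert and Nocedal [4] obtained global convergence by truncating the parameter at zero and assuming sufficient descent. In the spirit of Hager and Zhang [5], Yu and Guan [6] made sufficient descent automatic by taking

$$\beta_{k+1}^{\rm DPRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}-t\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{\|g_k\|^4},\qquad t>\frac14.\tag{1.2}$$

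Their convergence theorem assumes that $\inf\alpha_k>0$. Li, Feng and Liu [7] removed this assumption. For a truncation of (1.2), they proved $\liminf\|g_k\|=0$ under the modified strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\min\{M,\ \sigma|g_k^Td_k|\},\tag{1.3}$$

where $0<\delta\le\sigma<1$. We call the constant $M>0$ the *cap*. Their experiments use $M=10^{30}$.

One would expect this theorem to improve to linear convergence when $f$ is strongly convex. Such a rate follows at once from the assumption of Yu and Guan. It holds for PRP with exact line search, for which Das Gupta, Freund, Sun and Taylor [8] give upper bounds and examples that are no faster than steepest descent. It follows from the estimates in [5] for the Hager–Zhang method, and Li and Zhou [9] proved it locally for a three-term PRP method. We know of no earlier rate for the DPRP method under (1.3).

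We show that the expected improvement is false, and we find the true rates. Let $\nabla f$ be $L$-Lipschitz and let $\delta<1/2$.

* If $f$ is strongly convex with condition number $\kappa\ge\kappa_0(t,\delta,\sigma)$, the worst-case error is $\exp(-\Theta(\sqrt{k/\kappa}))$ as $k\to\infty$.
* If $f$ is convex with a level set of diameter at most $D$, and $k\ge\max\{1,L^2D^2/M\}$, the worst-case error has the exact order
$$LD^2\min\{1,\Lambda_k/k\},\qquad \Lambda_k=\log\Big(2+k+\frac{M}{L^2D^2}\Big).\tag{1.4}$$
* If strong convexity is weakened to the Polyak–Łojasiewicz inequality, then $k\|g_k\|$ can stay bounded away from zero.

The cause is the last term of (1.2), which grows with $d_k$. A long direction can keep the parameter large while the steps are tiny. The iteration then stalls, much as Powell [10] observed for the Fletcher–Reeves method. The cap ends every stall, but it permits longer ones as the gradient decreases.

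Our examples choose among the steplengths allowed by (1.3). They limit what can be proved from these conditions and make no claim about a particular line search code.

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats other caps and nonconvex functions.

## 2 Algorithm

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise choose $\alpha_k>0$ satisfying (1.3).

**Step 2.** Choose $\beta_{k+1}\in[\beta_{k+1}^{\rm DPRP},\max\{0,\beta_{k+1}^{\rm DPRP}\}]$, update by (1.1), increase $k$ and return to Step 1.

This covers the untruncated method, truncation at zero and the rule used in [7]. All our results hold for each of these choices. A *run* is any sequence generated in this way, for as long as acceptable steps exist.

Throughout, $c$ and $C$ are positive constants that depend only on $t,\delta,\sigma$ and may change from line to line. Put

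$$p_k=-g_k^Td_k,\quad r_k=\frac{p_k}{\|g_k\|^2},\quad a_k=\frac{p_k}{\|d_k\|},\quad \rho_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad v_k=\frac{\|y_k\|}{\|g_k\|},\quad w_k=\frac{\|d_k\|}{\|g_k\|}.$$

The second condition in (1.3) says that $|\rho_k|\le\sigma$ and $|\rho_k|p_k\le M$. From (1.1) and (1.2),

$$\beta_{k+1}^{\rm DPRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}+t\rho_kr_kv_k^2,\qquad p_{k+1}=\|g_{k+1}\|^2+\beta_{k+1}\rho_kp_k.\tag{2.1}$$

The first inequality below is the sufficient descent property of [6, 7].

**Lemma 2.2.** *Every run satisfies*

$$r_k\ge1-\frac1{4t},\qquad v_kw_k\ge(1-\sigma)r_k,\qquad|\beta_{k+1}|\le v_k(1+v_k)+t|\rho_k|r_kv_k^2.$$

**Proof.** The number $p_{k+1}$ is affine in $\beta_{k+1}$, and at zero it equals $\|g_{k+1}\|^2$. At $\beta_{k+1}^{\rm DPRP}$, with $\theta=\rho_kr_k$, it equals

$$\|g_{k+1}\|^2+\theta g_{k+1}^Ty_k+t\theta^2\|y_k\|^2\ge\Big(1-\frac1{4t}\Big)\|g_{k+1}\|^2.$$

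This proves the first inequality. The second follows from $y_k^Td_k=(1-\rho_k)p_k$. The third follows from (2.1) and $|\beta_{k+1}|\le|\beta_{k+1}^{\rm DPRP}|$. □

## 3 Upper bounds for convex functions

**Assumption 3.1.** *The function $f$ is convex, its gradient is $L$-Lipschitz on $R^n$, and the set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.*

Under this assumption $\|g_k\|\le LD$, $\|y_k\|\le LD$, $\Delta_0\le LD^2/2$ and $\Delta_k\le D\|g_k\|$. Cocoercivity of the gradient and (1.3) give

$$\|y_k\|^2\le Ly_k^Ts_k\le2L\alpha_kp_k\le\frac{2L}{\delta}(\Delta_k-\Delta_{k+1}).\tag{3.1}$$

Hence $1/\Delta_{k+1}-1/\Delta_k\ge\delta v_k^2/(2LD^2)$. With $V_k=\sum_{j<k}v_j^2$, we obtain

$$\Delta_k\le\frac{CLD^2}{1+V_k}.\tag{3.2}$$

If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then $\|g_k\|^2\ge2\mu\Delta_k$, and (3.1) also gives

$$\Delta_k\le\Delta_0\exp(-\delta V_k/\kappa).\tag{3.3}$$

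It remains to bound $V_k$ from below.

**Lemma 3.2.** *Let Assumption 3.1 hold, and suppose that $\|g_j\|\ge\varepsilon>0$ for $j\le k$. Put $Z=2+LD/\varepsilon+M/\varepsilon^2$. Then $\|d_j\|\le CZ^9\varepsilon$ for $j\le k$.*

**Proof.** For $j<k$, both $v_j$ and $|\rho_j|r_j$ are at most $Z$. Lemma 2.2 gives $|\beta_{j+1}|\le CZ^2v_j$. By (2.1) and the cap, $r_j\le CZ^4$ for all $j\le k$.

Let $X_j=\|d_j\|/\varepsilon$. Since $\alpha_j\|d_j\|\le D$, (3.1) yields $v_j^2\le2LDr_j/\|d_j\|\le CZ^5/X_j$. Therefore

$$X_0\le Z,\qquad X_{j+1}\le Z+CZ^{9/2}X_j^{1/2}.$$

Induction gives $X_j\le(1+C)^2Z^9$. □

**Lemma 3.3.** *Under the conditions of Lemma 3.2, $k\le C(1+V_k)\log Z$.*

**Proof.** Fix $r_*\ge2$ such that $\sigma_*=\sigma(r_*+1)/(r_*-1)<1$. If $r_{j+1}>r_*$, then $\|g_{j+1}\|\le\|d_{j+1}\|/r_*$, and (2.1) and (1.1) give

$$(1-1/r_*)p_{j+1}\le\sigma|\beta_{j+1}|p_j,\qquad|\beta_{j+1}|\|d_j\|\le(1+1/r_*)\|d_{j+1}\|.$$

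Thus $a_{j+1}\le\sigma_*a_j$. By Lemmas 2.2 and 3.2, $cZ^{-9}\varepsilon\le a_j\le Z\varepsilon$. So at most $C\log Z$ consecutive indices have $r_j>r_*$.

Choose $\omega\in(0,1/2]$ such that

$$\omega(1+\omega)+tr_*\omega^2\le\frac1{4r_*},\qquad3\omega<(1-\sigma)\Big(1-\frac1{4t}\Big).$$

Consider a block of consecutive indices $j<k$ with $v_j\le\omega$. If $r_j\le r_*$ at such an index, then $|\beta_{j+1}|\le1/(4r_*)$ and $\|g_{j+1}\|\ge\|g_j\|/2$. Consequently

$$r_{j+1}\le2\le r_*,\qquad w_{j+1}\le1+w_j/2.$$

These inequalities start to hold within $C\log Z$ indices and persist to the end of the block. Since $w_j\le CZ^9$, another $C\log Z$ indices would give $w_j\le3$. Lemma 2.2 would then force $v_j>\omega$.

Every such block therefore has length at most $C\log Z$. At most $V_k/\omega^2$ indices have $v_j>\omega$, and the result follows. □

**Theorem 3.4.** *Let Assumption 3.1 hold.*

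(i) *Every run satisfies $\Delta_k\le CLD^2\min\{1,\Lambda_k/k\}$ for $k\ge1$.*

(ii) *If $f$ is $\mu$-strongly convex and $\Delta_k>0$, then*

$$k\le C\Big(1+\kappa\log\frac{\Delta_0}{\Delta_k}\Big)\log\Big(2+\frac{\kappa\Delta_0+M/\mu}{\Delta_k}\Big).\tag{3.4}$$

*In particular, every infinite run satisfies $\Delta_k\le\exp(-c\sqrt{k/\kappa})$ for all large $k$.*

**Proof.** (i) We always have $\Delta_k\le LD^2/2$, and we may suppose that $\Delta_k>LD^2/k$. Then Lemma 3.3 applies with $\varepsilon=LD/k$, and $\log Z\le3\Lambda_k$. Now use (3.2).

(ii) We may take $D=2\sqrt{2\Delta_0/\mu}$ and $\varepsilon=\sqrt{2\mu\Delta_k}$. Lemma 3.3 and (3.3) give (3.4). This inequality forces $\Delta_k\to0$, so its right side is eventually at most $C\kappa\log^2(1/\Delta_k)$. □

## 4 Lower bounds for quadratic functions

From now on $\delta<1/2$. Put $\sigma_0=\min\{\sigma,1-2\delta,1/2\}$ and

$$F(x)=\tfrac12x^THx,\qquad H={\rm diag}(1,\lambda,\lambda\nu),\qquad0<\lambda,\nu\le1.$$

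We split vectors as $g_k=(b_k,G_k)$ and $d_k=(e_k,E_k)$ in $R\times R^2$. A step on $F$ is determined by $\rho_k<1$, through

$$\alpha_k=\frac{(1-\rho_k)p_k}{d_k^THd_k},\qquad y_k=\alpha_kHd_k,\qquad F(x_k)-F(x_{k+1})=\frac{1+\rho_k}2\alpha_kp_k.\tag{4.1}$$

Call a step *admissible* if $|\rho_k|\le\sigma_0$ and $\beta^{\rm DPRP}_{k+1}\ge0$. Such a step involves no truncation, and it satisfies (1.3) whenever $p_k\le M$. Admissibility is preserved by scaling $(g_k,d_k)$ and by changing the signs of coordinates. A *restart* is an iterate with $d_k=-g_k$.

We shall construct a cycle from one restart to another that makes little progress and contains a stall of any prescribed length. Its last two coordinates imitate the classical zigzag of steepest descent [11]. We begin with the stall.

**Lemma 4.1.** *For every sufficiently large $A=A(t,\sigma_0)$ there is $P>1$ with the following property. Suppose that a pair $(g,d)$, with $p=-g^Td>0$ and with $e\ne0$ the first entry of $d$, satisfies*

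$$h:=\frac p{|e|\|g\|}\le\frac1{20},\qquad\frac{h^2p}{\|g\|^2}\ge A^3,\qquad K:=\frac{\|d\|}{|e|}\le\frac1{2\sqrt\lambda}.\tag{4.2}$$

*Then for every integer $m\ge0$ there are $m+1$ admissible steps from $(g,d)$ to a restart. Their total length is at most $K\|g\|$, all the gradients lie within $\|g\|/3$ of $g$, and each step has $p_k\le P^mp$.*

**Proof.** Number the given pair $0$ and scale it so that $\|g_0\|=1$. Put $h_k=p_k/|e_k|$, $q_k=h_k^2p_k$ and $K_k=\|d_k\|/|e_k|$. The symbol $\asymp$ denotes equality up to positive factors bounded above and below in terms of $t$ only. We maintain

$$h_k\le\frac{2^{-k}}{20},\quad q_k\ge A^3,\quad K_k\le K\exp\Big(3\sum_{j<k}h_j\Big),\quad\|g_k-g_0\|\le3\sum_{j<k}h_j.\tag{4.3}$$

Suppose that (4.3) holds up to $k$. Then $K_k\le2K$, so $\lambda\|d_k\|^2\le e_k^2$. Hence

$$e_k^2\le d_k^THd_k\le2e_k^2,\qquad |e_k|\le\|Hd_k\|\le\sqrt2|e_k|.$$

For any choice $|\rho_k|\le1/2$, (4.1) gives $h_k/4\le\|y_k\|\le3h_k$, and so $\|g_{k+1}-g_0\|\le0.3$.

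In the formula (2.1) for $\beta_{k+1}^{\rm DPRP}$, the first term is now bounded by an absolute constant. The second has the sign of $\rho_k$ and modulus $\asymp|\rho_k|q_k$. Put $\hat\rho=A/\sqrt{q_k}$. For large $A$ we have $\hat\rho\le A^{-1/2}\le\sigma_0$ and $\hat\rho q_k\ge A^{5/2}$. Thus $\beta_{k+1}^{\rm DPRP}$ changes sign on $[-\hat\rho,\hat\rho]$. If $k=m$, we choose a zero, which gives a restart.

If $k<m$, we choose $\rho_k=\hat\rho$. Since $p_k\ge A^3$, (2.1) gives

$$\beta_{k+1}\asymp A\sqrt{q_k},\qquad p_{k+1}\asymp A^2p_k.$$

Moreover,

$$\|d_{k+1}/\beta_{k+1}-d_k\|=\|g_{k+1}\|/\beta_{k+1}\le1\le p_k=h_k|e_k|.$$

So $e_{k+1}$ has the sign of $e_k$, and

$$K_{k+1}\le K_k\frac{1+h_k}{1-h_k}\le K_k\exp(3h_k),\qquad h_{k+1}\asymp\hat\rho h_k,\qquad q_{k+1}\asymp A^4.$$

For large $A$ this proves (4.3) at $k+1$. It also gives $p_{k+1}\le Pp_k$ for a constant $P$. Finally, $\|s_k\|=K_k\alpha_k|e_k|\le2K\|y_k\|$, so the total length is at most $0.6K$. □

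We next steer a restart towards (4.2). Put $\rho_*=\min\{\sigma_0/2,1/30\}$, choose $\varphi\in(0,\pi/4)$ with $\cos2\varphi=\rho_*$, and let $G_\pm=(\pm\sin\varphi,\cos\varphi)$. Fix $\bar r$ so large that, for every $r\ge\bar r$, the number $S=r(1+t\rho_*r)$ satisfies

$$\rho_*\le\frac{1+\rho_*S}{(1-\rho_*)S-1}\le\frac1{25},\qquad\rho_*^2(1+\rho_*S)\ge2A^3.\tag{4.4}$$

**Lemma 4.2.** *There is $\nu_0\in(0,1/10]$ with the following property. If $1/b,\lambda,\nu,\zeta\in(0,\nu_0]$ and $|u-\sin\varphi|\le\nu_0$, then three admissible steps lead from the restart $g_0=(b,u,\cos\varphi)$ to a pair with*

$$g_3=(\zeta,\gamma G_-),\qquad|\gamma-1+2\nu|\le\nu/2,\qquad r_3\ge\bar r,\qquad|e_3+\zeta|\le C\lambda.$$

*Also, $1/2\le\|g_i\|\le C$ and $\|d_i\|\le C$ for $i=1,2,3$.*

**Proof.** We construct the pairs $(g_i,d_i)$, $i=1,2,3$, as smooth functions of $(1/b,u,\lambda,\nu,\zeta)$ near the *base point* $(0,\sin\varphi,0,0,0)$. Strict inequalities then need to be checked only at that point. Let $J={\rm diag}(1,\nu)$. Let $z\ne0$ be a small number, fixed below, with $(t-1)z\ge0$.

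*First step.* Take $\alpha_0=1-z/b$, so that $g_1=(z,G_0-\alpha_0\lambda JG_0)$. The vectors $\hat g=g_0/b$ and $\hat y=y_0/b$ are smooth in the parameters. So are

$$b\rho_0=\frac{g_1^T\hat g}{\|\hat g\|^2},\qquad b\beta_1=\frac{g_1^T\hat y+tb\rho_0\|\hat y\|^2}{\|\hat g\|^2},\qquad d_1=-g_1-b\beta_1\hat g.$$

When $1/b=0$, we have $b\rho_0=z$ and $b\beta_1=(t-1)z$. Hence, for large $b$, $|\rho_0|<\sigma_0$, and $\beta_1>0$ if $t\ne1$.

If $t=1$, then $b\beta_1$ vanishes identically on $1/b=0$, so $b^2\beta_1$ is smooth. For $\lambda=0$ and $u=\sin\varphi$,

$$\beta_1=\frac{(z-b)(2z-b+z^2b)}{(1+b^2)^2}.$$

The base value of $b^2\beta_1$ is therefore $1-z^2>0$, and the step is again admissible. In both cases the base pair is $g_1=(z,G_+)$, $d_1=-(tz,G_+)$.

*Second step.* For $\xi$ near $1$, choose $\alpha_1>0$ so that $b_2=-\xi/(tz)$. At the base point, (2.1) gives $\rho_1=(1-\xi)/(1+tz^2)$ and $e_2=-b_2\Phi(\xi,z)$, where

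$$\Phi(\xi,z)=1-\frac{\xi+tz^2}{1+z^2}-\frac{t(1-\xi)(\xi+tz^2)^2}{\xi(1+z^2)^2}.$$

For small $z\ne0$, the function $\Phi(\cdot,z)$ has a simple zero $\xi_z$, and $\xi_z\to1$ as $z\to0$. For $t\ne1$ this follows from $\Phi(\xi,0)=(1-\xi)(1-t\xi)$. For $t=1$ we have $\Phi(1,z)=0$ and $\partial_\xi\Phi(1,z)=z^2/(1+z^2)$. At this zero the base values are

$$\beta_2=b_2^2/\xi_z>0,\qquad p_2=1+\beta_2,\qquad g_2=(b_2,G_+),\qquad d_2=(0,-p_2G_+).$$

*Third step.* Take $\alpha_2=\tau/\lambda$, so that $G_3=G_2+\tau JE_2$. The requirement that $G_3$ be a multiple $\gamma G_-$ is a nonsingular linear equation for $\tau$. Its solution is smooth, with base value $2/p_2$. The requirement $b_3=\zeta$ reads

$$\tau e_2=\lambda(\zeta-b_2).$$

Since $\xi_z$ is a simple zero, the implicit function theorem solves this equation smoothly for $\xi$ near the base point. Then $g_3=(\zeta,\gamma G_-)$ and $d_3$ are smooth. Also $e_2=O(\lambda)$, so $e_3=-\zeta+O(\lambda)$.

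At the base point, $g_3=(0,G_-)$ and $\rho_2=G_-^TG_+=\rho_*$. As $z\to0$, we have $|b_2|\to\infty$, $r_2\to1$ and $v_2\to1$ there. Hence the base values satisfy

$$\rho_1\to0,\qquad\beta_3\to t\rho_*,\qquad r_3=1+\beta_3\rho_*p_2\to\infty.$$

Fix $z$ so that $|\rho_1|<\sigma_0$, $\beta_3>0$ and $r_3>\bar r$ at the base point. Finally, the third coordinates give

$$(\gamma-1)\cos\varphi=\nu\big(\lambda\alpha_0d_0^{(3)}+\lambda\alpha_1d_1^{(3)}+\tau d_2^{(3)}\big).$$

The bracket has base value $-2\cos\varphi$. All the assertions now follow by continuity. □

**Lemma 4.3.** *There are constants $\lambda,B,C_1$, depending only on $t,\delta,\sigma$, such that the set*

$$\mathcal S=\{(b,u,\cos\varphi):\ 1/\nu_0\le|b|\le B,\ \ \big||u|-\sin\varphi\big|\le\nu_0\}$$

*is nonempty and has the following property. For every $\nu\in(0,\nu_0]$ and $m\ge0$, there are $m+5$ admissible steps from any restart with gradient in $\mathcal S$ to a restart with gradient in $\gamma^+\mathcal S$, where $1-3\nu\le\gamma^+\le1-\nu$. These steps satisfy*

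$$1/2\le\|g_k\|\le C_1,\qquad p_k\le C_1P^m.$$

**Proof.** By symmetry we may take $b,u>0$. Apply Lemma 4.2 with $\lambda=\zeta^4$, and then take a fourth step with $\rho_3=\rho_*$. The following estimates hold as $\zeta\to0$, uniformly in $b\ge1/\nu_0$, $u$ and $\nu$.

We have $c\le p_3\le C$, $e_3\sim-\zeta$ and $d_3^THd_3\sim\zeta^2$. By (4.1),

$$\|s_3\|=O(\zeta^{-2}),\qquad b_4\sim-(1-\rho_*)p_3/\zeta,\qquad G_4-G_3=O(\zeta^2).$$

Hence $\beta_4\sim b_4^2(1+t\rho_*r_3)/\|g_3\|^2>0$. With $S=r_3(1+t\rho_*r_3)$, we get

$$r_4=1+\rho_*S+o(1),\qquad e_4/b_4=(1-\rho_*)S-1+o(1),\qquad\|d_4\|/|e_4|=O(\zeta^{-1}).$$

Since $\|g_4\|\sim|b_4|$, (4.4) shows that $(g_4,d_4)$ satisfies (4.2) for small $\zeta$.

Lemma 4.1 now leads to a restart with gradient $g^+$, at distance $O(\zeta^{-2})$ from $x_3$. The second and third entries of $g^+-g_3$ are therefore $O(\zeta^2)$ and $O(\nu\zeta^2)$, respectively. Thus $g^+=\gamma^+(b^+,u^+,\cos\varphi)$, where

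$$\gamma^+=\gamma+O(\nu\zeta^2),\qquad u^+=-\sin\varphi+O(\zeta^2),\qquad c/\zeta\le|b^+|\le C/\zeta.$$

These estimates do not depend on $m$. Fix $\zeta$ sufficiently small and put $B=C/\zeta$. The bounds on $\|g_k\|$ and $p_k$ follow from Lemmas 4.1 and 4.2. □

We call these $m+5$ steps a *cycle*. Repeating it shows that both rates in Theorem 3.4 are sharp.

**Theorem 4.4.** *Let $t>1/4$, $0<\delta\le\sigma<1$, $\delta<1/2$ and $M,L>0$.*

(i) *For every $D>0$ and every integer $k\ge\max\{1,L^2D^2/M\}$, there are a strictly convex quadratic on $R^3$ and a run such that Assumption 3.1 holds and*
$$\Delta_k\ge cLD^2\min\{1,\Lambda_k/k\}.$$

(ii) *There is $\kappa_0=\kappa_0(t,\delta,\sigma)$ such that, for every $\kappa\ge\kappa_0$, some quadratic on $R^3$ with extreme Hessian eigenvalues $L/\kappa$ and $L$ admits an infinite run with*
$$\Delta_k\ge\exp(-C\sqrt{k/\kappa})\qquad\text{for all large }k.$$

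**Proof.** Take $f=LF$ and $\mu=L\lambda\nu$. Dividing the steplengths by $L$ leaves the pairs $(g_k,d_k)$ unchanged. Start with $g_0\in\gamma_0\mathcal S$, where $C_1\gamma_0^2\le M$. In cycle $j$, which starts in $\gamma_j\mathcal S$, use

$$m_j=\big\lfloor\log_P\big(M/(C_1\gamma_j^2)\big)\big\rfloor.$$

Then $p_k\le M$ at every step, so this is a run of Algorithm 2.1. Lemma 4.3 gives $\exp(-4\nu j)\le\gamma_j/\gamma_0\le\exp(-\nu j)$. At the start of cycle $j$, the third coordinate alone contributes at least $\gamma_j^2/(4\mu)$ to $f$. Therefore, if exactly $j$ cycles are complete at iteration $k$,

$$\Delta_k\ge\frac{c\gamma_0^2}{\mu}\exp(-8\nu j),\qquad k\ge c\Big(j\log\frac M{C_1\gamma_0^2}+\nu j(j-1)\Big).\tag{4.5}$$

For (ii), take $\kappa_0=1/(\lambda\nu_0)$ and $\nu=1/(\lambda\kappa)$. The second inequality in (4.5) gives $\nu j\le\nu+C\sqrt{\nu k}$, and the first gives the claim.

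For (i), take $\nu=\nu_0\min\{1,\Lambda_k/k\}$ and $\gamma_0=c_1\mu D$, with $c_1$ a small constant. The level set lies in the ball of radius $\|g_0\|/\mu\le C_1c_1D\le D/2$ about the origin.

Put $\bar M=M/(LD)^2\ge1/k$. If $\bar M\ge k$, then $\exp\Lambda_k\le4\bar M$. Otherwise $\exp\Lambda_k\le4k\le4\bar Mk^2$. In both cases, for small $c_1$,

$$\frac M{C_1\gamma_0^2}\ge\frac{\bar M\max\{1,k/\Lambda_k\}^2}{C_1c_1^2}\ge\frac{\exp\Lambda_k}{4C_1c_1^2\Lambda_k^2}\ge\exp(\Lambda_k/2).$$

Now (4.5) gives $j\le Ck/\Lambda_k$. Thus $\nu j\le C$ and $\Delta_k\ge c\mu D^2$, which is the claim. □

## 5 Other caps and nonconvex functions

We first determine how the cap must shrink to give a linear rate. The fixed cap is the case $R(s)=M/s^2$ of the next theorem.

**Theorem 5.1.** *Let $\delta<1/2$, and replace $M$ in (1.3) by $R(\|g_k\|)\|g_k\|^2$, where $R:(0,\infty)\to(0,\infty)$ is nonincreasing. Every infinite run on every strongly convex function with Lipschitz gradient converges R-linearly if and only if $R$ is bounded.*

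**Proof.** Suppose that $R$ is bounded. Then $|\rho_k|r_k\le\sup R$. By Lemma 2.2, $\|g_{k+1}\|\le(1+v_k)\|g_k\|\le Cv_k(1+v_k)\|d_k\|$. Hence, for a constant $C_R\ge1$,

$$\|d_{k+1}\|\le C_Rv_k(1+v_k)\|d_k\|.$$

If $V_k\le k/(4C_R)^2$, the arithmetic–geometric mean inequality gives $\|d_k\|\le2^{-k}\|g_0\|$. Then $\|g_k\|\le C2^{-k}\|g_0\|$ and $\Delta_k\le C4^{-k}\|g_0\|^2/\mu$. Otherwise (3.3), whose proof does not use the cap, gives a linear rate.

Suppose that $R$ is unbounded, so that $R(s)\to\infty$ as $s\to0$. A cycle at scale $\gamma_j$ satisfies the new cap if $4C_1P^{m_j}\le R(C_1\gamma_j)$. Starting with small $\gamma_0$, we can therefore let $m_j\to\infty$. Only $o(k)$ cycles are then complete at iteration $k$, and the first inequality in (4.5) gives $\Delta_k^{1/k}\to1$. □

We return to the fixed cap. Without convexity, a stall at scale $\gamma$ can last for order $1/\gamma$ steps.

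We use Whitney's extension theorem [12, Chapter VI] in the following form. Suppose that numbers $\psi_i$ and vectors $\Psi_i$, bounded by $W$, are given at finitely many points $x_i\in R^3$, and that for all $i,j$,

$$\|\Psi_i-\Psi_j\|\le W\|x_i-x_j\|,\qquad|\psi_j-\psi_i-\Psi_i^T(x_j-x_i)|\le W\|x_i-x_j\|^2.\tag{5.1}$$

Then they are the values and gradients of a function whose gradient is $CW$-Lipschitz.

**Theorem 5.2.** *Let $\delta<1/2$ and $M>0$. There is a positive definite $3\times3$ matrix $H$ with the following property. For every $\varepsilon>0$, some function $f$ with Lipschitz gradient and*

$$\|\nabla f(x)-Hx\|\le\varepsilon\|x\|\qquad(x\in R^3)$$

*admits a run of Algorithm 2.1 with $\inf_{k\ge1}k\|g_k\|>0$.*

For small $\varepsilon$, such a function has bounded level sets and a single stationary point. It also satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge c(f-\min f)$, so steepest descent with Wolfe steps converges linearly on it.

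**Proof.** Take $H$ from Lemma 4.3 with $\nu=\nu_0$. We replace the end of each stall by prescribed data and then interpolate. As before, $\asymp$ involves only $t$, and we suppose that $A$ was chosen large enough for the estimates below.

*A longer stall.* Use the normalization in the proof of Lemma 4.1. Perform the first $m$ steps of that proof, where $m$ is large and fixed, and renumber the resulting iterate as $x_0$. Put $\hat d_k=d_k/\|d_k\|$, and let $x^*=x_0+\ell\hat d_0$ minimize $F$ on the search line. Then $\ell=p_0\|d_0\|/(d_0^THd_0)$, and the estimates of Lemma 4.1 give

$$\ell\le C2^{-m},\qquad p_0\ell^2\ge A^3/4,\qquad\lambda\nu\ell\le a_0\le\ell.$$

Since $p_0\le CP^m$, the number $1/\ell$ is bounded in terms of $m$, uniformly over the cycles.

Choose a unit vector $\mathbf n$ orthogonal to $\hat d_0$ and $H\hat d_0$. For an integer $N\ge1/\ell$, put $\ell_k=\frac\ell8\max\{2^{-k},1/N\}$, so that $\sum_{k<N}\ell_k\le3\ell/8$. For $k<N$, prescribe

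$$s_k=\ell_k\hat d_k,\qquad\rho_k=\frac{A^2}{p_k\ell_k^2},\qquad y_k=(1-\rho_k)a_k\hat d_k+(-1)^k\ell_k\big(\mathbf n-(\mathbf n^T\hat d_k)\hat d_k\big).$$

This agrees with the definition of $\rho_k$. We claim that, for $k\le N$,

$$p_k\ell_k^2\ge\frac{A^3}{256},\quad a_k\le2^{-k}a_0,\quad\|d_k\|\ge2^k\ell^{-3},\quad\|\hat d_k-\hat d_0\|\le4(1-2^{-k})\ell^3.\tag{5.2}$$

This is true at $0$. If it holds up to $k$, then $\rho_k\le256/A\le\sigma_0$ and $\ell_k/2\le\|y_k\|\le9\ell_k$, and the gradient norms stay in $[1/2,2]$. By (2.1),

$$\beta_{k+1}\asymp A^2,\qquad p_{k+1}\asymp A^4/\ell_k^2,\qquad\|d_{k+1}\|\asymp A^2\|d_k\|,\qquad a_{k+1}\asymp\rho_ka_k.$$

Also $\|\hat d_{k+1}-\hat d_k\|\le2\|g_{k+1}\|/\|d_{k+1}\|$. These relations prove (5.2) at $k+1$.

*Return to the quadratic.* For $|\rho|\le\sigma_0$, let $x(\rho)$ be the point on the search line through $x_N$ where $\hat d_N^THx=-\rho a_N$. Assign it the gradient $Hx(\rho)$. Since $a_N=O(\ell^3)$, (5.2) gives $x(\rho)=x^*+O(\ell^3)$. The step to $x(\rho)$ is thus forward, with length between $\ell/2$ and $\ell$. By the choice of $\mathbf n$,

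$$\mathbf n^T\big(g_N-Hx(\rho)\big)=\sum_{k<N}(-1)^k\ell_k+O(\ell^3)\ge\frac\ell{16}-O(\ell^3).$$

Hence $\|y_N\|\asymp\ell$. The first term of $\beta_{N+1}^{\rm DPRP}$ is $O(\ell)$, while the second has the sign of $\rho$ and modulus at least $c|\rho|$. For large $m$, some $\rho\in[-\sigma_0,\sigma_0]$ therefore gives a restart $x_{N+1}=x(\rho)$.

The length and gradient bounds of Lemma 4.1 still hold, because its proof gave $0.6K$ and $0.3$. So the cycle ends as in Lemma 4.3.

*Interpolation.* Put $f_0=F(x_0)$, $f_{N+1}=F(x_{N+1})$, and $f_k=f_{k+1}+\delta a_k\|s_k\|$ for $1\le k\le N$. The decrease condition in (1.3) holds by definition for $k\ge1$. It also holds for $k=0$, because

$$f_0-f_{N+1}=\tfrac12a_0\ell+O(\ell^3),\qquad\delta\sum_{k=0}^Na_k\|s_k\|\le\tfrac3{16}a_0\ell+O(\ell^4).$$

Each prescribed step satisfies $\|y_k\|\le C\|s_k\|$ and $|f_{k+1}-f_k-g_k^Ts_k|\le C\|s_k\|^2$. By (5.2), $\|x_j-x_i\|\ge\frac12\sum_{i\le k<j}\|s_k\|$. Summation shows that $\psi_k=f_k-F(x_k)$ and $\Psi_k=g_k-Hx_k$ satisfy (5.1) with $W\le C$. Let $\psi$ be an extension. Since $\psi$ and $\nabla\psi$ vanish at $x_0$, they are $O(\ell^2)$ and $O(\ell)$, respectively, on the ball $\|x-x_0\|\le3\ell$.

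The first coordinate is monotone along the whole stall, say increasing. At $x_1,\dots,x_{N+1}$ it exceeds $x_0^{(1)}$ by at least $c\ell$. Multiply $\psi$ by a smooth cutoff that equals $1$ near these points and is supported in the part of the ball where $x^{(1)}>x_0^{(1)}$. Its first and second derivatives can be taken to be $O(\ell^{-1})$ and $O(\ell^{-2})$. The product has a $C$-Lipschitz gradient of norm at most $C\ell\|x\|$, and it vanishes near the earlier iterates of the stall.

By (4.1), the step before the stall and the step after it each lower $F$ by at least $c$. On the ball, $F$ varies by only $O(\ell)$. For large $m$, the ball therefore lies in the shell of $F$-values strictly between the start of the former step and the end of the latter. These shells are disjoint for different cycles, and each contains only the iterates of its own stall.

Add all the rescaled corrections to $F$. Their supports are disjoint and accumulate only at $0$. For large $m$, the sum $f$ has a Lipschitz gradient, satisfies $\|\nabla f(x)-Hx\|\le\varepsilon\|x\|$, and realizes all the prescribed data.

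*The rate.* In a cycle at scale $\gamma_j$, every $p_k$ is at most $C_m\gamma_j^2N^2$, where $C_m$ is independent of $j$ and $N$. Take $N_j=\lfloor\sqrt{M/C_m}/\gamma_j\rfloor$, with $\gamma_0$ so small that $N_j\ge1/\ell$ in every cycle. Then (1.3) holds throughout.

If $x_k$ belongs to cycle $j\ge1$, then $k\ge N_{j-1}$ and $\|g_k\|\ge c\gamma_{j-1}$. Hence $k\|g_k\|\ge c\sqrt{M/C_m}$. The finitely many gradients of the first cycle are nonzero, which completes the proof. □

## 6 Conclusion

For $\delta<1/2$, the convergence theorem of [7] improves to the rate (1.4) on smooth convex functions with bounded level set, and to $\exp(-c\sqrt{k/\kappa})$ on smooth strongly convex ones. Quadratics in three variables show that only the constants can be improved, for $k\ge L^2D^2/M$ in the first case and for large $\kappa$ and $k$ in the second. Among the caps of Theorem 5.1, linear convergence is guaranteed exactly when the cap is $O(\|g_k\|^2)$. Under the Polyak–Łojasiewicz inequality alone, the fixed cap permits gradients that decay no faster than $1/k$. We do not claim that this last exponent is sharp.
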